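# A short proof of the asymptotics of *k*NN estimation in functional partial linear modeling

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given of the theorem of Ling, Aneiros and Vieu on $k$-nearest-neighbour ($k$NN) estimation in the semi-functional partially linear model. For i.i.d. data, under regularly varying small ball probabilities, Hölder smoothness, and conditions on moments and on $k$, it yields asymptotic normality and the law of the iterated logarithm for the linear part, and a uniform almost sure rate for the nonparametric part. One elementary exponential inequality, used twice, replaces the results imported by the original proof. The small ball factor, which those authors call positive, is taken to be bounded away from zero. Under their assumptions this is automatic on a compact domain, and an example shows that all three conclusions can fail without it.

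**Keywords** $k$NN estimate · Functional data analysis · Partial linear regression · Bracketing

## 1 Introduction

We consider the semi-functional partially linear regression model

$$Y=\mathbf X^T\boldsymbol\beta+m(\zeta)+\varepsilon. \tag{1.1}$$

The covariate $\mathbf X$ lies in $\mathbb R^p$, and the covariate $\zeta$ lies in a subset $S$ of a semi-metric space $(\mathcal F,d)$. The error $\varepsilon$ is independent of $(\mathbf X,\zeta)$, with mean zero and variance $\sigma^2\in(0,\infty)$. The unknowns are the vector $\boldsymbol\beta$ and the operator $m$.

For Euclidean $\zeta$, Robinson (1988) and Speckman (1988) estimated $\boldsymbol\beta$ by least squares on the residuals of a smoother. Aneiros-Pérez and Vieu (2006) treated functional $\zeta$ with kernel weights. Ling, Aneiros and Vieu (2020), hereafter LAV, used $k$NN weights, and Novo et al. (2021) added a single-index structure.

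Theorem 1 of LAV gives the limit law and the law of the iterated logarithm for the estimator of $\boldsymbol\beta$, and a uniform rate for the estimator of $m$. Their proof is the only one we know. It imports the uniform $k$NN rate of Kudraszow and Vieu (2013), which carries the whole difficulty of the random bandwidth, and a maximal inequality for weighted sums from Aneiros-Pérez and Vieu (2006). It then estimates eight remainder terms. For the iterated logarithm it refers back to the 2006 paper.

The aim of this paper is to prove the theorem without these imported results and with three remainder terms. There are two steps.

1. A monotone kernel sum is a positive combination of sums over balls. A single estimate, uniform in the centre and radius of the ball, therefore controls the bandwidth, the denominator and the numerator of the smoother. A random radius costs nothing extra.
2. The smoothing errors enter the least squares formula whole, without being split into bias and noise. One remainder is a product of two such errors. The other two are sums of conditionally independent variables, and one argument covers both.

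These devices have earlier sources. The decomposition and conditioning in the second step are those of Shah and Peters (2020, Sect. 3.1), who use them for convergence in law. Reducing a kernel estimate to an empirical process by partial summation goes back to Nadaraya (1965); see also Härdle et al. (1988). Bracketing is classical (van der Vaart and Wellner 1996, Sect. 2.4), and our exponential inequality is a simple version of the truncation bounds of Fuk and Nagaev (1971). Kpotufe (2011) and Jiang (2019) obtain uniform $k$NN rates through estimates over balls, but they need a finite Vapnik–Chervonenkis dimension or Euclidean geometry, which LAV do not assume. Our contribution is to combine these devices into a short almost sure argument in the setting of LAV.

One assumption needs care. LAV ask that a factor $g$ in the small ball probabilities be positive, and we read this as $\inf_S g>0$. Proposition 1 shows that their theorem is false if only pointwise positivity is meant.

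Section 2 defines the estimators. Section 3 states the assumptions and results, and Sect. 4 comments on them. The proofs are in Sect. 5.

## 2 Model and estimators

Let $(Y_i,\mathbf X_i,\zeta_i)$, $i\ge1$, be i.i.d. observations from (1.1), with errors $\varepsilon_i$. As usual, $d$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Write $B(z,t)=\{z':d(z,z')\le t\}$.

For an integer $k=k_n$, let $H_{n,k}(z)$ be the $k$th smallest of $d(z,\zeta_1),\dots,d(z,\zeta_n)$. Given a kernel $K$, put

$$\omega_i(z)=\frac{K\big(d(z,\zeta_i)/H_{n,k}(z)\big)}{\sum_{l=1}^nK\big(d(z,\zeta_l)/H_{n,k}(z)\big)},$$

$$\widetilde{\mathbf X}_i=\mathbf X_i-\sum_{l=1}^n\omega_l(\zeta_i)\mathbf X_l,\qquad \widetilde Y_i=Y_i-\sum_{l=1}^n\omega_l(\zeta_i)Y_l .$$

The estimators are

$$\widehat{\boldsymbol\beta}_n=\Big(\sum_{i=1}^n\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T\Big)^{-1}\sum_{i=1}^n\widetilde{\mathbf X}_i\widetilde Y_i,\qquad \widehat m_n(z)=\sum_{i=1}^n\omega_i(z)\big(Y_i-\mathbf X_i^T\widehat{\boldsymbol\beta}_n\big). \tag{2.1}$$

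*Remark 1* LAV take for $H_{n,k}(z)$ the least radius of a ball about $z$ containing exactly $k$ observations. Our definition agrees with theirs whenever that radius exists, and it also allows ties. The proof shows that, almost surely, (2.1) is well defined for all large $n$ and all $z\in S$.

## 3 Asymptotic properties

Define

$$\varphi_z(t)=P\big(\zeta\in B(z,t)\big),\qquad \mathbf g_2(z)=E(\mathbf X\mid\zeta=z),\qquad \boldsymbol\eta_i=\mathbf X_i-\mathbf g_2(\zeta_i),\qquad \boldsymbol\Sigma=E(\boldsymbol\eta_1\boldsymbol\eta_1^T).$$

Let $\psi_S(t)$ be the logarithm of the least number of open balls of radius $t$ that cover $S$, and set $\psi_n=\psi_S(n^{-1}\log n)$.

### 3.1 Technical assumptions

**(H1)** There are $\alpha>0$, a function $g$ with $\inf_Sg>0$, and a function $\phi$ such that

$$\sup_{z\in S}\Big|\frac{\varphi_z(t)}{\phi(t)}-g(z)\Big|=O(t^\alpha)\qquad\text{as }t\downarrow0.$$

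The function $\phi$ is regularly varying at $0$, with $\phi(0)=\phi(0+)=0$ and $\phi'\le C$ on some interval $(0,t_0)$.

**(H2)** If $f$ is $m$ or a coordinate of $\mathbf g_2$, then $|f(z)-f(z')|\le C\,d(z,z')^\alpha$ for $z,z'\in S$.

**(H3)** The kernel $K:[0,\infty)\to[0,\infty)$ is nonincreasing, vanishes on $(1,\infty)$, and has $K(1/2)>0$.

**(H4)** For some $r>2$, $\sup_{z\in S}E(|Y|^r+\|\mathbf X\|^r\mid\zeta=z)<\infty$. The matrix $\boldsymbol\Sigma$ is positive definite.

**(H5)** We have $k/n\to0$, $k\ge n^{2/r}\log n$ for large $n$, and $\sqrt n\,\rho_n^2\to0$, where

$$h=\phi^{-1}(k/n),\qquad \rho_n=h^\alpha+\sqrt{\frac{\log n}{k}}.$$

Of the inverse $\phi^{-1}$ we use only that $h\to0$ and $\phi(h)=k/n$.

*Remark 2* The hypotheses of Theorem 1 of LAV consist of (H1) with $g$ called positive, (H2), $k/n\to0$, and the following.

- (a) Each $\varphi_z$ is continuous near $0$ and vanishes exactly at $0$.
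- (b) The kernel is nonnegative, bounded and nonincreasing, has support $[0,1]$, and is Lipschitz on $[0,1)$. If $K(1)=0$, then $K'$ lies between two negative constants.
- (c) Assumption (H4) holds for every $r\ge3$.
- (d) $\sum_ne^{(1-w)\psi_n}<\infty$ for some $w>1$, $\ \sqrt n\,\psi_n/k\to0$, and eventually $(\log n)^2/k<\psi_n<k/\log n$.
- (e) $\sqrt n(\log n)^2/k\to0$, $\ \sqrt n\,h^\alpha\to0$, and eventually $k\ge n^{2/r+b}/(\log n)^2$, where $r\ge3$, $b>0$ and $2/r+b>1/2$.

Clearly (b) implies (H3), (c) implies (H4), and (e) with $k/n\to0$ implies (H5). Our proof does not invoke (a) or (d).

### 3.2 Main results

**Theorem 1** *Under (H1)–(H5), and in particular under the hypotheses of LAV with $\inf_Sg>0$:*

(i) $\sqrt n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)\to N(0,\sigma^2\boldsymbol\Sigma^{-1})$ *in distribution;*

(ii) *for $j=1,\dots,p$,*

$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|\widehat\beta_{nj}-\beta_j|=\big(\sigma^2(\boldsymbol\Sigma^{-1})_{jj}\big)^{1/2}\quad a.s.;$$

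(iii) *almost surely,*

$$\sup_{z\in S}|\widehat m_n(z)-m(z)|=O(\rho_n)=O\Big(\phi^{-1}(k/n)^\alpha+\sqrt{\psi_n/k}\Big).$$

The lower bound on $g$ cannot be omitted.

**Proposition 1** *There is a model that satisfies all the hypotheses in Remark 2, with $g(z)>0$ for each $z\in S$ but $\inf_Sg=0$, in which (i), (ii) and (iii) all fail.*

*Remark 3* If $S$ is compact and (a) holds, the two meanings of positivity coincide. Indeed, with $\delta=d(z,z')$ we have $\varphi_z(t-\delta)\le\varphi_{z'}(t)\le\varphi_z(t+\delta)$. So, for fixed $z$ and all small $t$, the map $z'\mapsto\varphi_{z'}(t)/\phi(t)$ is continuous at $z$. Its uniform limit $g$ is therefore continuous, and it attains its infimum on $S$.

## 4 Concluding remarks

The shorter argument also needs less. It uses no entropy condition, no smoothness of the kernel, and moments of only one order $r>2$, linked to $k$ by (H5). The entropy conditions can be dropped because (H1) already forces the covering numbers of $S$ to grow polynomially.

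The bias condition $\sqrt n\,h^\alpha\to0$ is relaxed to $\sqrt n\,h^{2\alpha}\to0$. Since $\phi(t)\le Ct$ near $0$, condition (e) forces $\sqrt n\,h\to\infty$ and hence $\alpha>1$. In contrast, (H5) admits the Lipschitz case $\alpha=1$, for instance with $\phi(t)=t$, $r=4$ and $k=\lceil n^{2/3}\rceil$.

## 5 Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$, $z$ or $t$. We use the strong law of large numbers, the central limit theorem and the Borel–Cantelli lemma. We also use the theorem of Hartman and Wintner (1941): for i.i.d. centred $\xi_i$ with variance $s^2<\infty$,

$$\limsup_n\frac{|\xi_1+\dots+\xi_n|}{\sqrt{2n\log\log n}}=s\quad\text{a.s.}$$

### 5.1 Some technical lemmas

Let $\tau$ be the index of $\phi$, so that $\phi(at)/\phi(t)\to a^\tau$ for each $a>0$. Then $\log\phi(t)/\log t\to\tau$ (Bingham et al. 1987, Proposition 1.3.6). Since $\phi(t)\le Ct$, we get $\tau\ge1$ and $nh\ge ck\to\infty$. Applying (H1) at one fixed small $t$ shows that $g$ is bounded. Hence, for all small $t\ge 0$ and all $z\in S$,

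$$c\phi(t)\le\varphi_z(t)\le C\phi(t),\qquad t^{\tau+1}\le\varphi_z(t)\le Ct,\qquad \varphi_z(t/2)\ge c\,\varphi_z(t). \tag{5.1}$$

If $V_1,V_2,\dots$ are i.i.d. with $E|V_1|^r<\infty$, then $\sum_iP(|V_i|>i^{1/r})<\infty$. Therefore

$$\max_{i\le n}|V_i|\le n^{1/r}\quad\text{for all large }n,\text{ a.s.} \tag{5.2}$$

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be independent, with $\sum_iE\xi_i^2\le s$. For all $\lambda,x>0$,*

$$P\Big(\Big|\sum_i(\xi_i-E\xi_i)\Big|>\lambda s+\frac x\lambda,\ \ \max_i|\xi_i|\le\frac1\lambda\Big)\le2e^{-x}.$$

*Proof* For every real $y$ we have $e^y\mathbf 1\{|y|\le1\}\le1+y+y^2$. Thus

$$E\big[e^{\lambda(\xi_i-E\xi_i)}\mathbf 1\{|\lambda\xi_i|\le1\}\big]\le e^{-\lambda E\xi_i}\big(1+\lambda E\xi_i+\lambda^2E\xi_i^2\big)\le e^{\lambda^2E\xi_i^2}.$$

Multiply over $i$ and apply Markov's inequality. Then repeat with $-\xi_i$. □

**Lemma 2** *Assume (H1) and (H5). Let $(V_i,\zeta_i)$ be i.i.d. with $E(|V_1|^r\mid\zeta_1)\le C$, and put $T_V(B)=\sum_{i\le n}V_i\mathbf 1\{\zeta_i\in B\}$. For each fixed $L>0$,*

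$$\sup_{z\in S,\ 0\le t\le Lh}\big|T_V(B(z,t))-ET_V(B(z,t))\big|=O(k\rho_n)\quad a.s.$$

*Proof* By taking positive and negative parts, we may assume $V_i\ge0$. For $0\le t\le2Lh$, (5.1) gives $c\phi(t)\le\varphi_z(t)\le C\phi(2Lh)=O(k/n)$. With (H1), this yields, uniformly in such $t$ and in $z\in S$,

$$n\varphi_z(t)=O(k),\qquad n\varphi_z(t)=ng(z)\phi(t)+O(kh^\alpha). \tag{5.3}$$

*A finite family of balls.* If points of $S$ are at mutual distances greater than $1/n$, the balls of radius $1/(2n)$ about them are disjoint. By (5.1) there are at most $(2n)^{\tau+1}$ such points. Take a maximal set $S_n$ of them, and let $\mathcal B_n$ consist of the balls $B(z',j/n)$ with $z'\in S_n$ and integer $-1\le j\le2Lnh$. For $j=-1$ the ball is empty. Then $\#\mathcal B_n=O(n^{\tau+2})$.

For $B\in\mathcal B_n$, apply Lemma 1 to $\xi_i=V_i\mathbf 1\{\zeta_i\in B\}$, with

$$s=Ck,\qquad\lambda=\sqrt{(\log n)/k},\qquad x=(\tau+4)\log n.$$

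The choice of $s$ is allowed by (5.3). The exceptional probabilities add up over $\mathcal B_n$ to $O(n^{-2})$, and $1/\lambda\ge n^{1/r}$ by (H5). So Borel–Cantelli and (5.2) give

$$\max_{B\in\mathcal B_n}|T_V(B)-ET_V(B)|=O\big(\sqrt{k\log n}\big)\quad\text{a.s.} \tag{5.4}$$

*All balls.* Let $B=B(z,t)$ with $z\in S$ and $0\le t\le Lh$. Choose $z'\in S_n$ with $d(z,z')\le1/n$, and put $j=\lfloor nt\rfloor$. Then

$$B^-:=B\big(z',(j-1)/n\big)\subset B\subset B\big(z',(j+2)/n\big)=:B^+ .$$

Both $B^\pm$ belong to $\mathcal B_n$ for large $n$, because $nh\to\infty$. Since $T_V$ increases with the set,

$$|T_V(B)-ET_V(B)|\le\max_\pm|T_V(B^\pm)-ET_V(B^\pm)|+ET_V(B^+\setminus B^-).$$

The two radii differ by $3/n$, and $\phi'\le C$. Hence (5.3) gives

$$ET_V(B^+\setminus B^-)\le CnP(\zeta\in B^+\setminus B^-)=O(1+kh^\alpha).$$

Together with (5.4), this proves the lemma. □

**Lemma 3** *Assume (H1), (H3) and (H5). Let $V_i$ be as in Lemma 2, with $E(V_1\mid\zeta_1)=0$, and let $f$ satisfy the inequality in (H2). Then*

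$$\sup_{z\in S}\Big|\sum_i\omega_i(z)\big(f(\zeta_i)+V_i\big)-f(z)\Big|=O(\rho_n)\quad a.s.$$

*Proof* All estimates below hold almost surely for large $n$, uniformly in $z\in S$. Write $H=H_{n,k}(z)$, and let $N(t)$ be the number of observations in $B(z,t)$. By (5.1) and $\tau\ge1$, we can fix $L$ so that $n\varphi_z(Lh)\ge2k$. Lemma 2, applied to the constant variable $1$, gives

$$N(t)=n\varphi_z(t)+o(k)\qquad\text{uniformly in }0\le t\le Lh.$$

Taking $t=Lh$ shows that $H\le Lh$. Taking $t=H$ shows that $n\varphi_z(H)\ge k/2$, so $H>0$. Taking $t=H/2$ and using (5.1) shows that $N(H/2)\ge ck$. The denominator of the weights is therefore at least $cK(1/2)k$.

Let $t_1<\dots<t_q$ be the distinct distances $d(z,\zeta_i)$ that do not exceed $H$. Put $a_l=K(t_l/H)$ and $a_{q+1}=0$. Summation by parts gives

$$\sum_iK\big(d(z,\zeta_i)/H\big)V_i=\sum_{l=1}^q(a_l-a_{l+1})\,T_V(B(z,t_l)).$$

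The coefficients are nonnegative and add up to at most $K(0)$. As $ET_V(B)=0$ for every fixed ball, Lemma 2 shows that this sum is $O(k\rho_n)$. Hence $\sum_i\omega_i(z)V_i=O(\rho_n)$.

Finally, the weights are nonnegative, add up to one, and vanish when $d(z,\zeta_i)>H$. So $|\sum_i\omega_i(z)f(\zeta_i)-f(z)|\le CH^\alpha=O(\rho_n)$. □

### 5.2 Proof of Theorem 1

Define the two smoothing errors

$$\mathbf u(z)=\mathbf g_2(z)-\sum_l\omega_l(z)\mathbf X_l,\qquad v(z)=m(z)-\sum_l\omega_l(z)\big(m(\zeta_l)+\varepsilon_l\big).$$

Given $\zeta_i$, the variables $\boldsymbol\eta_i$ and $\varepsilon_i=Y_i-E(Y_i\mid\zeta_i)-\boldsymbol\eta_i^T\boldsymbol\beta$ are centred, with bounded $r$th moments by (H4). Lemma 3 and (H5) give

$$\sup_{z\in S}\big(\|\mathbf u(z)\|+|v(z)|\big)=O(\rho_n)=o(n^{-1/4})\quad\text{a.s.} \tag{5.5}$$

With $\mathbf u_i=\mathbf u(\zeta_i)$ and $v_i=v(\zeta_i)$, we have

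$$\widetilde{\mathbf X}_i=\boldsymbol\eta_i+\mathbf u_i,\qquad \widetilde Y_i-\widetilde{\mathbf X}_i^T\boldsymbol\beta=\varepsilon_i+v_i .$$

By (5.5) and the strong law, $\boldsymbol\Sigma_n:=n^{-1}\sum_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T\to\boldsymbol\Sigma$ a.s. By (2.1),

$$n\boldsymbol\Sigma_n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)=\sum_i\boldsymbol\eta_i\varepsilon_i+\sum_i\mathbf u_i\varepsilon_i+\sum_iv_i\boldsymbol\eta_i+\sum_i\mathbf u_iv_i. \tag{5.6}$$

The last sum is $o(\sqrt n)$ a.s., by (5.5).

For $\sum_i\mathbf u_i\varepsilon_i$, condition on $(\zeta_l,\mathbf X_l)_{l\le n}$. For $\sum_iv_i\boldsymbol\eta_i$, condition on $(\zeta_l,\varepsilon_l)_{l\le n}$. In both cases each coordinate has the form $\sum_ia_iV_i$, where the $a_i$ are fixed by the conditioning. Because the errors are independent of the covariates, the $V_i$ are conditionally independent and centred, with bounded variances.

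Apply Lemma 1 conditionally to $\xi_i=a_i\mathbf 1\{|a_i|\le n^{-1/4}\}V_i$, with $s=C\sqrt n$, $\lambda=n^{-1/4}$ and $x=2\log n$. Taking expectations gives

$$P\Big(\Big|\sum_i\xi_i\Big|>n^{1/4}(C+2\log n),\ \ \max_i|\xi_i|\le n^{1/4}\Big)\le2n^{-2}.$$

Almost surely, for large $n$, (5.2) gives $\max_i|\xi_i|\le n^{1/r-1/4}\le n^{1/4}$, and (5.5) gives $\xi_i=a_iV_i$ for all $i\le n$. By Borel–Cantelli, both middle sums in (5.6) are $O(n^{1/4}\log n)$ a.s. Consequently

$$n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)=\boldsymbol\Sigma_n^{-1}\sum_i\boldsymbol\eta_i\varepsilon_i+o(\sqrt n)\quad\text{a.s.} \tag{5.7}$$

*Proof of (i)* The vectors $\boldsymbol\eta_i\varepsilon_i$ are i.i.d. and centred, with covariance $\sigma^2\boldsymbol\Sigma$. Apply the central limit theorem and Slutsky's lemma to (5.7). □

*Proof of (ii)* By the Hartman–Wintner theorem, $\sum_i\boldsymbol\eta_i\varepsilon_i=O(\sqrt{n\log\log n})$ a.s. So replacing $\boldsymbol\Sigma_n$ by $\boldsymbol\Sigma$ in (5.7) costs $o(\sqrt{n\log\log n})$. Now apply the same theorem to the $j$th coordinate of $\boldsymbol\Sigma^{-1}\boldsymbol\eta_i\varepsilon_i$, whose variance is $\sigma^2(\boldsymbol\Sigma^{-1})_{jj}$. □

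*Proof of (iii)* We have

$$\widehat m_n(z)-m(z)=-v(z)-\big(\mathbf g_2(z)-\mathbf u(z)\big)^T(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta).$$

The function $\mathbf g_2$ is bounded by (H4), and $\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|=O(\rho_n)$ a.s. by (ii). Thus (5.5) gives the first bound.

An open ball of small radius $t$ that meets $S$ lies in some $B(z,2t)$ with $z\in S$, so it has probability at most $Ct$ by (5.1). At least $c/t$ such balls are needed to cover $S$. Hence $\psi_n\ge\frac12\log n$ for large $n$, which gives the second bound. □

### 5.3 Proof of Proposition 1

This example plays no part in the proof of Theorem 1.

*The model.* We work on the real line, which can be viewed as the constant curves in $L^2[0,1]$. Let $I_j=(2\cdot4^{-j},3\cdot4^{-j})$ and $S=\bigcup_{j\ge1}I_j$. Take probabilities $q_j$ proportional to $e^{-j^2}$, and a smooth density $f_0$ on $\mathbb R$ that is positive exactly on $(2,3)$. Give $\zeta$ the density

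$$f(z)=\sum_jq_j4^jf_0(4^jz).$$

It has a bounded second derivative, so $\varphi_z(t)/t=2f(z)+O(t^2)$ uniformly. We may thus take $\phi(t)=t$, $\alpha=2$ and $g=2f$, which is positive on $S$.

Put $m=16^{-j}$ on $I_j$. Then $|m(z)-m(z')|\le|z-z'|^2$ on $S$. Let $p=1$, $\beta=0$ and $X=m(\zeta)+\eta$, where $\zeta,\eta,\varepsilon$ are independent and $\eta,\varepsilon$ are uniform on $\{-\frac12,\frac12\}$. Take $K=\mathbf 1_{[0,1]}$ and $k=\lceil n^{7/10}\rceil$. Since $|X|,|Y|\le1$ and $\psi_n\sim\log n$, all the conditions of Remark 2 hold.

Let $j\to\infty$ with $n=\lceil(4q_j)^{-10/3}\rceil$. Then $nq_j\sim k/4$ and $16^{-j}=n^{-o(1)}$. The set $J=\bigcup_{l\ge j}I_l$ has probability asymptotic to $q_j$. By Chebyshev's inequality, with probability tending to one, $I_j$ contains at least $k/8$ observations and $J$ contains at most $k/2$. Call this event $E_j$.

*Failure of (iii).* On $E_j$, every $z\in J$ has the same $k$ nearest neighbours, namely the $k$ leftmost observations. So $\widehat m_n$ is constant on $J$, and

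$$\sup_S|\widehat m_n-m|\ge16^{-j}/2=n^{-o(1)}.$$

The rate in (iii) is $n^{-7/20+o(1)}$, so (iii) fails.

*Failure of (i) and (ii).* Let $W=(\omega_l(\zeta_i))_{i,l}$ and $A=I-W$. Almost surely the rows of $W$ sum to $1$ and its columns to at most $2$, because nearest neighbours on a line are consecutive. The operator norm of $A$ is therefore at most $1+\sqrt2<3$.

Write $\mathbf m,\boldsymbol\eta,\boldsymbol\varepsilon$ for the $n$-vectors with entries $m(\zeta_i),\eta_i,\varepsilon_i$. Then $\widehat\beta_n=Q/D$, where

$$Q=\langle A(\mathbf m+\boldsymbol\eta),A(\mathbf m+\boldsymbol\varepsilon)\rangle,\qquad D=\|A(\mathbf m+\boldsymbol\eta)\|^2\le9n.$$

Given the $\zeta_i$, the variable $Q$ has mean $\|A\mathbf m\|^2$ and variance

$$\tfrac12\|A^TA\mathbf m\|^2+\tfrac1{16}\operatorname{tr}\big[(A^TA)^2\big]=O(n).$$

On $E_j$, at least half of the neighbours of any $\zeta_i\in I_j$ lie outside $J$, where $m\ge16^{1-j}$. For such $i$ we get $|(A\mathbf m)_i|\ge7\cdot16^{-j}$, and so $\|A\mathbf m\|^2\ge k\,16^{-2j}=n^{7/10-o(1)}$. By Chebyshev's inequality, $\widehat\beta_n\ge n^{-3/10-o(1)}$ with probability tending to one along this subsequence. This contradicts both (i) and (ii). □
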